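# The sharp minimal signal for penalized fusion in overlapping mixtures of Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized fusion estimates the number of latent subgroups together with a sparse mean and network for each. Its existing sparsistency theory requires nonzero parameters of order at least $\sqrt{p\log p/n}$, for $p$ variables and $n$ subjects. We determine how far this requirement can be lowered for a fixed number of overlapping subgroups. We assume well-conditioned networks of bounded degree, nondegenerate Fisher information, and $p\to\infty$ with $n/p$ growing faster than every power of $\log n$. A signal of order $\sqrt{\log p/n}+(p/n)^2$ then suffices for the oracle estimator to be a local maximizer, and its entries are asymptotically normal when $p=o(n^{3/4})$. The improvement arises because the usual likelihood bias of order $p/n$ cancels. The next term does not cancel, and we compute it in a two-subgroup example with a single edge. If that edge is weaker than a small multiple of the threshold, then with probability tending to one, no vanishing tuning parameters give a local maximizer near the truth with the correct subgroups and supports.

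**KEYWORDS**
Gaussian graphical model, higher-order bias, mixture model, oracle property, penalized fusion

## 1 | INTRODUCTION

Patients with the same diagnosis often fall into unobserved subgroups, which may differ in the levels of molecular variables and in the networks connecting them. Mixtures of Gaussian graphical models (GGMs) describe both kinds of difference (Gao *et al.*, 2016; Hao *et al.*, 2018). Ren *et al.* (2021) fit such a mixture with surplus components. They use concave penalties to obtain sparse means and precision matrices, and a concave fusion penalty to merge the surplus. Their theorem gives a local maximizer with the correct number of subgroups and the correct supports. It requires every nonzero parameter to be of order at least $\sqrt{(s+p)\log p/n}$, where $s$ bounds the number of nonzero off-diagonal entries per subgroup. Each individual edge must therefore exceed the error bound for the entire parameter vector.

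For a single population, the corresponding question has been studied extensively. Lam and Fan (2009) use a signal condition on the same scale. Fan *et al.* (2014) and Loh and Wainwright (2017) reach $\sqrt{\log p/n}$ under additional matrix norm conditions. Their arguments use the concave Gaussian log-likelihood, which depends on the data through a sample covariance matrix. In a mixture, all parameters enter the fitted membership probabilities, and errors in one part of the network can be passed to every other part. Hao *et al.* (2018) control this feedback with a separability condition and obtain Frobenius rates of the kind found by Ren *et al.* Langevin (2026) discusses the finite-sample bias of mixture likelihoods.

A less closely related literature treats likelihood estimation with many parameters. General results on asymptotic normality require $p^2/n\to0$, up to logarithms (Portnoy, 1988; He and Shao, 2000). The obstacle is the bias term of Cox and Snell (1968), which is ordinarily of order $p/n$. Sur and Candès (2019) describe the bias of logistic regression when $p/n$ is constant. One might thus expect a mixture to need signals of order $p/n$.

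We show that the correct order is
$$r_n=\sqrt{\log p/n}+(p/n)^2 .$$
This holds for a fixed number of overlapping subgroups with bounded-degree networks, under the conditions of Section 2.2. Theorem 1 linearizes the oracle estimator with remainder $O\{(p/n)^2\}+o_P(n^{-1/2})$. Theorem 2 deduces the oracle property of penalized fusion at signal level $r_n$. This improves the existing requirement by a factor $\sqrt p$ when $p\le n^{3/4}$. Theorem 3 shows that both results are sharp, already for two subgroups. To our knowledge, neither bound has appeared before. The lower bound concerns this likelihood-based method and is not a minimax bound.

The proofs use the leave-one-out method of El Karoui *et al.* (2013) and Sur and Candès (2019). They also use a modified score, in the spirit of Waterman and Lindsay (1996). Expressing the leading bias through second derivatives of the density is familiar from incidental parameter problems (Hahn and Newey, 2004). The new steps are to show that this expression is negligible for Gaussian graphical mixtures, and to bound and evaluate what remains.

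## 2 | METHODS

Let $x_1,\ldots,x_n\in\mathbb R^p$ be independent with density $\sum_{l=1}^{K_0}\pi_l^*f(x;\mu_l^*,\Theta_l^*)$. Here $f(\cdot;\mu,\Theta)$ is the Gaussian density with mean $\mu$ and precision matrix $\Theta=(\theta_{ij})$. Write $\Upsilon_l^*=\mathrm{vec}(\mu_l^*,\Theta_l^*)$ and $b=\min_{l\ne l'}\|\Upsilon_l^*-\Upsilon_{l'}^*\|$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The *minimal signal* is the smallest nonzero value among the $|\mu_{lj}^*|$ and the $|\theta_{lij}^*|$ with $i\neq j$.

### 2.1 | Penalized and oracle estimation

For $K\ge K_0$ and $\Omega_k=\mathrm{vec}(\mu_k,\Theta_k)$, the objective of Ren *et al.* (2021) is
$$\begin{aligned}
\mathcal L(\Omega,\pi)={}&\frac1n\sum_{i=1}^n\log\sum_{k=1}^K\pi_kf(x_i;\mu_k,\Theta_k)-\sum_{k,j}\mathrm{pen}(|\mu_{kj}|,\lambda_1)\\
&-\sum_k\sum_{i\ne j}\mathrm{pen}(|\theta_{kij}|,\lambda_2)-\sum_{k<k'}\mathrm{pen}(\|\Omega_k-\Omega_{k'}\|,\lambda_3).
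\end{aligned}\tag{1}$$
We assume that $\mathrm{pen}(0,\lambda)=0$ and that, for a fixed $a>0$, its derivative is continuous and satisfies
$$(\lambda-t/a)_+\le \mathrm{pen}'(t,\lambda)\le\lambda\,1\{t\le a\lambda\},\qquad t\ge0. \tag{2}$$
Both MCP (Zhang, 2010) and SCAD (Fan and Li, 2001) qualify.

The *oracle model* knows $K_0$ and the true supports, but not the memberships. Its parameter $\beta\in\mathbb R^N$ lists $\pi_1,\ldots,\pi_{K_0-1}$ and those mean and upper-triangular precision entries whose true values are nonzero. Denote its density by $f(x;\beta)$, and put
$$\ell=\log f,\qquad \psi=\nabla\ell,\qquad \ell_n(\beta)=\frac1n\sum_i\ell(x_i;\beta),\qquad J=E\,\psi(x;\beta^*)\psi(x;\beta^*)^\top .$$

#### 2.1.1 | Rationale

The tuning parameter must dominate the scores of the absent edges at the oracle estimator, and the signal must dominate the tuning parameter. The bias of these scores therefore determines how weak a signal can be. For a score $\varphi$, the term of nominal order $p/n$ is
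$$-\frac1{2n}E\left\{\varphi\,\frac{\mathrm{tr}(J^{-1}\nabla^2f)}{f}\right\}.$$
Each subgroup contributes to $\mathrm{tr}(J^{-1}\nabla^2f)/f$ a polynomial with mean zero in that subgroup. With bounded degrees, its standard deviation is only about $\sqrt p$, so this term is negligible. At the next order, each subject noticeably changes its own fitted membership probabilities, and a bias survives.

### 2.2 | Statistical properties

Let $M$ be a fixed constant.

**Condition 1.** $K_0$ and $K$ are fixed, and $\pi_l^*\ge1/M$. Each $\Theta_l^*$ has eigenvalues in $[1/M,M]$ and at most $M$ nonzero entries per row.

**Condition 2.** $1/M\le\|\Upsilon_l^*-\Upsilon_{l'}^*\|\le M$ for $l\ne l'$.

**Condition 3.** The smallest eigenvalue of $J$ is at least $1/M$.

**Condition 4.** $p\to\infty$, and $p(\log n)^A=o(n)$ for every fixed $A$.

Condition 1 gives $N\asymp p$ and allows any number of nonzero means. Condition 2 says that the subgroups are distinct but overlap. Condition 3 is local identifiability. Condition 4 is slightly stronger than the growth condition $p\log p=o(n)$ of Ren *et al.* We use these conditions in place of their regularity conditions, and do not claim that either set implies the other.

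**Theorem 1.** *Suppose that Conditions 1–4 hold. There are constants $\rho,C>0$ such that, with probability tending to 1, $\ell_n$ is strictly concave on $\mathcal B=\{\beta:\|\beta-\beta^*\|\le\rho\}$ and has an interior maximizer $\widetilde\beta$. Put $R_n=\widetilde\beta-\beta^*-J^{-1}\nabla\ell_n(\beta^*)$.*

1. *(Linearization) $\|R_n\|_\infty\le C(p/n)^2+o_P(n^{-1/2})$. The same bound holds for $|v^\top R_n|$ for any deterministic unit vector $v$.*
2. *(Rates) $\|\widetilde\beta-\beta^*\|=O_P(\sqrt{p/n})$. With probability tending to 1, $\|\widetilde\beta-\beta^*\|_\infty\le Cr_n$, and the derivatives of $\ell_n$ at $\widetilde\beta$ with respect to all entries fixed at zero are at most $Cr_n$ in absolute value.*
3. *(Normality) If $p=o(n^{3/4})$, then $\sqrt n\,v^\top(\widetilde\beta-\beta^*)/(v^\top J^{-1}v)^{1/2}$ converges in law to $N(0,1)$.*

**Theorem 2.** *Suppose that Conditions 1–4 hold, and let $C$ be a sufficiently large constant. Assume that $\min(\lambda_1,\lambda_2)\ge Cr_n$, that the minimal signal is at least $(a+1)\max(\lambda_1,\lambda_2)$, and that $0<a\lambda_3\le b/2$. Then, with probability tending to 1, (1) has a local maximizer whose distinct components and their total weights are given by $\widetilde\beta$. It has exactly $K_0$ subgroups and recovers all supports.*

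## 3 | A MATCHING EXAMPLE

Fix $\mu\ge1$ and $K\ge2$, let $0<\tau\le1/2$, and take
$$K_0=2,\qquad \pi_1^*=\pi_2^*=\tfrac12,\qquad \mu_1^*=-\mu_2^*=\mu(e_1+e_2),\qquad \Theta_1^*=\Theta_2^*=I+\tau(e_3e_4^\top+e_4e_3^\top).\tag{3}$$
The edge strength $\tau$ may depend on $n$. Write $x=(X_1,\ldots,X_p)^\top$ and
$$h=\mu(X_1+X_2),\qquad m=\tanh h,\qquad m'=1-m^2,\qquad \iota=Em^2 .$$
Define
$$\Gamma=\frac{E(hm\,m'^2)}{\iota^2}+\frac{E(hm\,m')\,E(m'^2)}{\iota^3}.$$
This constant depends only on $\mu$. It is positive because $hm>0$ almost surely.

**Theorem 3.** *Model (3) satisfies Conditions 1–3. Suppose that Condition 4 holds.*

1. *(Exact bias) There is a fixed vector $j$, supported on the means and diagonal precisions of $X_1$ and $X_2$, such that*
$$j^\top R_n=-\{\Gamma+o_P(1)\}(p/n)^2\qquad\text{whenever }\liminf p/n^{3/4}>0 .$$
2. *(Failure of sparsistency) There are constants $c,\rho_1>0$ such that, if $\tau\le cr_n$, the following holds with probability tending to 1. Simultaneously for all $\lambda_2\ge0$ and all $\lambda_1,\lambda_3\in[0,\mu/(2a)]$, no local maximizer of (1) consists of exactly two distinct components that have the true supports and lie within $\rho_1$ of $\Upsilon_1^*$ and $\Upsilon_2^*$, respectively.*

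Part 1 shows that the condition $p=o(n^{3/4})$ in Theorem 1 cannot be weakened. Part 2 covers data-driven tuning, and $\mu$ may be any large constant. When $(p/n)^2$ dominates $r_n$, the score of the absent edge $(1,2)$ is of that order. Any $\lambda_2$ small enough to retain the true edge $(3,4)$ is then too small to exclude $(1,2)$.

The bias is caused by $X_3,\ldots,X_p$, which carry no information about the subgroups. Their variances are unpenalized, and the fusion penalty is flat between distinct subgroups, so they are fitted separately in each subgroup. If the memberships were observed, or these parameters were constrained to agree, the oracle likelihood would factorize. These variables would then have no effect on the fit for $(X_1,X_2)$.

## 4 | DISCUSSION

Under Conditions 1–4, penalized fusion has the oracle property at signal level $\sqrt{\log p/n}+(p/n)^2$, and this level cannot be lowered in general. The second term is caused by the latent memberships. It exceeds the sampling error of a single entry once $p$ passes $n^{3/4}$.

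Several questions remain. We have not treated growing degrees, a growing number of subgroups, or diverging separation. Like the result of Ren *et al.*, Theorem 2 asserts that a good local maximizer exists and does not show that an algorithm finds it. Indeed, it holds for arbitrarily small $\lambda_3>0$, so existence alone gives no lower limit for that parameter. Finally, the example suggests studying whether entrywise fusion, as in Gao *et al.* (2016), removes the bias when most parameters are shared.

## REFERENCES

Cox, D.R. and Snell, E.J. (1968) A general definition of residuals. *Journal of the Royal Statistical Society: Series B*, 30, 248–275.

El Karoui, N., Bean, D., Bickel, P.J., Lim, C. and Yu, B. (2013) On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110, 14557–14562.

Fan, J. and Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96, 1348–1360.

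Fan, J., Xue, L. and Zou, H. (2014) Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics*, 42, 819–849.

Gao, C., Zhu, Y., Shen, X. and Pan, W. (2016) Estimation of multiple networks in Gaussian mixture models. *Electronic Journal of Statistics*, 10, 1133–1154.

Hahn, J. and Newey, W. (2004) Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica*, 72, 1295–1319.

Hao, B., Sun, W., Liu, Y. and Cheng, G. (2018) Simultaneous clustering and estimation of heterogeneous graphical models. *Journal of Machine Learning Research*, 18, 7981–8038.

He, X. and Shao, Q.-M. (2000) On parameters of increasing dimensions. *Journal of Multivariate Analysis*, 73, 120–135.

Lam, C. and Fan, J. (2009) Sparsistency and rates of convergence in large covariance matrix estimation. *The Annals of Statistics*, 37, 4254–4278.

Langevin, R. (2026) Bias-reduced estimation of finite mixtures: an application to latent group structures in panel data. arXiv:2601.20197.

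Loh, P.-L. and Wainwright, M.J. (2017) Support recovery without incoherence: a case for nonconvex regularization. *The Annals of Statistics*, 45, 2455–2482.

Portnoy, S. (1988) Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *The Annals of Statistics*, 16, 356–366.

Ren, M., Zhang, S., Zhang, Q. and Ma, S. (2021) Gaussian graphical model-based heterogeneity analysis via penalized fusion. *Biometrics*, doi:10.1111/biom.13426.

Sur, P. and Candès, E.J. (2019) A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences*, 116, 14516–14525.

Tropp, J.A. (2012) User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 389–434.

Waterman, R.P. and Lindsay, B.G. (1996) Projected score methods for approximating conditional scores. *Biometrika*, 83, 1–13.

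Zhang, C.-H. (2010) Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics*, 38, 894–942.

## SUPPORTING INFORMATION

### A | Notation and tools

Put $\varepsilon=\sqrt{p/n}$, and let $P_n$ denote the sample average. Constants $c,C$ may change from line to line. We use two orders of magnitude, both uniform in suppressed indices.

- $Y=O_*(a_n)$ means that $\|Y\|_{L^q}\le C_qa_n$ for every fixed $q$.
- $Y\prec a_n$, or $Y=O_\prec(a_n)$, means that for every fixed $k$ there is $C$ with $\|Y\|_{L^{k\log n}}\le a_n(\log n)^C$ for large $n$.

Both orders respect products and conditional expectations. The second is also preserved by maxima over $n^{O(1)}$ indices. By Condition 4, $\varepsilon$ times any power of $\log n$ tends to zero.

We use the following standard inequalities, for $q\ge2$.

- *Hypercontractivity.* A polynomial $Y$ of degree $k$ in a Gaussian vector satisfies $\|Y\|_{L^q}\le C_kq^{k/2}E|Y|$.
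- *Poincaré.* For Gaussian $x$ with covariance $\Sigma$, $\mathrm{Var}\,Y(x)\le\|\Sigma\|E\|\nabla_xY\|^2$.
- *Burkholder.* Martingale differences satisfy $\|\sum Y_i\|_{L^q}\le q(\sum\|Y_i\|_{L^q}^2)^{1/2}$.
- *Matrix Bernstein* (Tropp, 2012). Independent centered symmetric $N\times N$ matrices with $\|Y_i\|\le B$ and $\|\sum EY_i^2\|\le V$ satisfy $P(\|\sum Y_i\|>t)\le2N\exp\{-t^2/(2V+Bt)\}$.

An *extended model* is the oracle model with at most two further mean or precision entries made free. There are $O(p^4)$ such models. In Lemmas 1 and 2, derivatives and $J$ may refer to any of them, while $\beta$ stays in $\mathcal B$. Elsewhere $\nabla$ refers to the oracle model, and $\partial_w$ is a directional derivative in an extended model. The radius $\rho$ is a sufficiently small constant.

### B | Three lemmas

Let $A_l(x;\beta)=\log\{\pi_lf(x;\mu_l,\Theta_l)\}$, $t_l(x)=\nabla A_l(x;\beta^*)$ and $y_l=x-\mu_l^*$. Let $\mathcal G_l$ be the set of free positions of $\Theta_l$, including the diagonal. A direction $v$ moves $(\mu_l,\Theta_l)$ by some $(\nu_l,D_l)$. Define
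$$|v|_x^2=\|v\|^2+\sum_l\Big\{(t_l^\top v)^2+\|D_ly_l\|^2+\sum_{(i,j)\in\mathcal G_l}\nu_{li}^2y_{lj}^2\Big\}.$$
Let $L(x)^2$ be the trace of this quadratic form, so that $|v|_x\le L(x)\|v\|$. Since degrees are bounded,
$$|v|_x\le\sum_l|t_l^\top v|+C(1+\max_l\|y_l\|_\infty)\|v\|.\tag{4}$$

**Lemma 1.**

(a) *For $\beta\in\mathcal B$ and $k\ge1$, $|\nabla^k\ell(x;\beta)[v_1,\ldots,v_k]|\le C_k\prod_i|v_i|_x$.*

(b) *For deterministic $v$ and $q\ge2$, $\||v|_x\|_{L^q}\le Cq\|v\|$ and $\|L\|_{L^q}\le Cq\sqrt p$.*

(c) *At $\beta^*$, every symmetric matrix $Q$ satisfies $\|\mathrm{tr}(Q\nabla^2f)/f\|_{L^2}\le C\sqrt{\log p}\,\|Q\|_F$.*

*Proof.* (a) Expanding the Gaussian exponent gives
$$A_l(x;\beta^*+v)-A_l(x;\beta^*)=t_l^\top v+\nu_l^\top D_ly_l+c_l(v).\tag{5}$$
The function $c_l$ does not depend on $x$ and has zero gradient at $0$. Its derivatives of order at least two are bounded multilinear forms on the ball, so its gradient is bounded too. The bilinear term is bounded both by $\|\nu_l\|\|D_ly_l\|$ and by $\|D_l\|_F(\sum_{\mathcal G_l}\nu_{li}^2y_{lj}^2)^{1/2}$. Hence (a) holds for each $A_l$. It follows for $\ell=\log\sum_le^{A_l}$ by the chain rule, since the log-sum-exp function has bounded derivatives of every positive order.

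(b) Apart from a weight term bounded by $C\|v\|$,
$$t_l^\top v=\nu_l^\top\Theta_l^*y_l-\tfrac12\mathrm{tr}\{D_l(y_ly_l^\top-\Theta_l^{*-1})\}.$$
In subgroup $k$, $y_l$ has a mean of norm at most $M$, and $\|\Theta_k^{*-1}-\Theta_l^{*-1}\|_F\le M^3$. So in each subgroup $|v|_x^2$ is a nonnegative Gaussian polynomial of degree at most four, with mean at most $C\|v\|^2$. Hypercontractivity gives the first bound. Summing over coordinate vectors gives the second.

(c) We have $\mathrm{tr}(Q\nabla^2f)/f=\sum_l(e^{A_l}/f)Y_l$, where $Y_l=t_l^\top Qt_l+\mathrm{tr}(Q\nabla^2A_l)$. By Jensen's inequality, its second moment is at most $\sum_l\pi_l^*E_lY_l^2$, where $E_l$ is expectation in subgroup $l$. Since $\int e^{A_l}dx=\pi_l$ is affine in $\beta$, we have $E_lY_l=0$.

Next, $\nabla_x(t_l^\top v)=\Theta_l^*\nu_l-D_ly_l$ has norm at most $C(1+\|y_l\|_\infty)\|v\|$. By (5), $\mathrm{tr}(Q\nabla^2A_l)$ is affine in $x$. The coefficient of $y_{lj}$ involves boundedly many entries of $Q$, and different $j$ use different entries. Thus
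$$\|\nabla_xY_l\|\le C(1+\|y_l\|_\infty)\|Qt_l\|+C\|Q\|_F .$$
Applying (b) to the rows of $Q$ gives $\|Qt_l\|=O_*(\|Q\|_F)$. The Poincaré inequality completes the proof. ∎

**Lemma 2.** *There is an event $\mathcal E$, symmetric in the observations and of probability at least $1-e^{-(\log n)^3}$ for large $n$, on which the following hold in every extended model, for all $v$ and all $\beta\in\mathcal B$:*
$$\max_iL(x_i)\le\sqrt p(\log n)^C,\qquad P_n|v|_x^2\le C\|v\|^2,\qquad\|\nabla\ell_n(\beta^*)\|\le\varepsilon(\log n)^C,$$
$$\|\nabla^2\ell_n(\beta)+J\|\le\min\Big\{\frac1{2M},\ (\varepsilon+\|\beta-\beta^*\|)(\log n)^C\Big\}.$$
*The same holds if one observation is omitted from the sums and the factor $1/n$ is retained.*

*Proof.* Each bound below fails with probability at most $e^{-(\log n)^4}$ when $C$ is large, which permits a union bound over the models. The bounds on $L$ and on the gradient follow from Lemma 1(b) and the scalar Bernstein inequality.

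Let $Y$ be either $\nabla^2\ell(x;\beta^*)$ or the matrix of the form $|\cdot|_x^2$. Then $\|Yv\|\le CL|v|_x$, so $\|Y\|\le CL^2$ and $\|EY^2\|\le Cp$. Truncating $L$ and applying matrix Bernstein gives $\|P_nY-EY\|\le\varepsilon(\log n)^C$. In particular, $P_n|v|_x^2\le C\|v\|^2$.

Let $B$ be either a large constant or $(\log n)^2$. Hoeffding's inequality on an $n^{-1}$-net of the unit sphere gives
$$\sup_{\|v\|=1}\big|(P_n-E)\min(|v|_x^2,B^2)\big|\le\varepsilon(\log n)^C .$$
Subtracting this from the bound for $|v|_x^2$, and using Lemma 1(b), we obtain
$$\sup_{\|v\|=1}P_n(|v|_x^2-B^2)_+\le Ce^{-cB}+\varepsilon(\log n)^C .$$
By Lemma 1(a),
$$\big|\{\nabla^2\ell(x;\beta)-\nabla^2\ell(x;\beta^*)\}[v,v]\big|\le C\min(1,|\beta-\beta^*|_x)|v|_x^2\le CB^2|\beta-\beta^*|_x+C(|v|_x^2-B^2)_+ .$$
Therefore
$$\|\nabla^2\ell_n(\beta)+J\|\le CB^2\|\beta-\beta^*\|+Ce^{-cB}+\varepsilon(\log n)^C .$$
A large constant $B$ and then a small $\rho$ give the first term of the minimum. The choice $B=(\log n)^2$ gives the second. Omitting an observation changes the expectations by $O(1/n)$. ∎

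On $\mathcal E$, $\ell_n$ is strongly concave on $\mathcal B$ and has an interior maximizer $\widetilde\beta$. Writing $\Delta=\widetilde\beta-\beta^*$, we have
$$\|\Delta\|\le2M\|\nabla\ell_n(\beta^*)\| .\tag{6}$$
Off $\mathcal E$, set $\widetilde\beta=\beta^*$.

From now on $x$ denotes the first observation and $L=L(x)$. The symbol $E_x$ integrates over $x$ alone. A circle marks objects computed without $x$, such as $P_n^\circ$, $\ell_n^\circ$, $\mathcal E^\circ$, the maximizer $\beta^\circ$, and $\Delta^\circ=\beta^\circ-\beta^*$. Put $\delta=\widetilde\beta-\beta^\circ$. Let $H=-\nabla^2\ell_n^\circ(\beta^\circ)$ on $\mathcal E^\circ$, and $H=J$ otherwise. Then $H$ and $\beta^\circ$ are independent of $x$.

Pathwise statements below are made on $\mathcal E\cap\mathcal E^\circ$. Every quantity used is bounded by a fixed power of $n+\max_iL(x_i)$. The complementary event therefore contributes less than any power of $1/n$ to the norms defining $O_*$ and $\prec$.

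**Lemma 3.**

(a) *$\|\Delta\|$ and $\|\Delta^\circ\|$ are both $O_*(\varepsilon)$ and $O_\prec(\varepsilon)$. Also $\|H-J\|\prec\varepsilon$, and the nuclear norm of $H-J$ is $O_*(p\varepsilon)$.*

(b) *We have $\|\delta\|\le CL/n$, $\max_{i\ge2}|\delta|_{x_i}\prec\sqrt p/n$, and*
$$\delta=n^{-1}H^{-1}\psi(x;\widetilde\beta)+R,\qquad\|R\|\prec p/n^2 .\tag{7}$$

(c) *If $v$ is a function of $x_2,\ldots,x_n$ and $\|v\|\prec a_n$, then $v^\top\delta\prec a_n/n$.*

*Proof.* (a) Each coordinate of $\nabla\ell_n(\beta^*)$ is an average of centered subexponential variables. The first claims thus follow from (6) and Lemma 2.

Each entry of $\nabla^2\ell_n^\circ(\beta^*)+J$ is $O_*(n^{-1/2})$, so its nuclear norm is $O_*(p^{3/2}n^{-1/2})=O_*(p\varepsilon)$. The quadratic form of $\nabla^2\ell_n^\circ(\beta^\circ)-\nabla^2\ell_n^\circ(\beta^*)$ is bounded in absolute value by $CP_n^\circ(|\Delta^\circ|_x|v|_x^2)$. Summing over an eigenbasis bounds its nuclear norm by
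$$CP_n^\circ(|\Delta^\circ|_xL^2)\le C\|\Delta^\circ\|(P_n^\circ L^4)^{1/2}=O_*(p\varepsilon).$$

(b) We have $\nabla\ell_n^\circ(\beta^\circ)=0$ and $\nabla\ell_n^\circ(\widetilde\beta)=-\psi(x;\widetilde\beta)/n$. Strong concavity gives $\|\delta\|\le CL/n$. Put $\bar\delta=\max_{i\ge2}|\delta|_{x_i}$. Taylor's formula, Lemma 1(a) and the Cauchy–Schwarz inequality give the identity in (7) with $\|R\|\le C\bar\delta\|\delta\|$.

Let $\delta_0=\delta-R$. For $v$ as in (c),
$$|v^\top\delta_0|\le Cn^{-1}|H^{-1}v|_x\prec a_n/n,\tag{8}$$
because $H^{-1}v$ is independent of $x$. Taking $v=t_l(x_i)$ and using (4) gives $\max_{i\ge2}|\delta_0|_{x_i}\prec\sqrt p/n$. Finally,
$$\bar\delta\le\max_{i\ge2}|\delta_0|_{x_i}+C\bar\delta\max_iL(x_i)^2/n .$$
The last term is at most $\bar\delta/2$. This proves the bounds on $\bar\delta$ and $R$.

(c) Combine (7) and (8). ∎

### C | Proofs of Theorems 1 and 2

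Let $w$ be a deterministic direction of bounded norm in an extended model. Put
$$\varphi(x;\beta)=\partial_w\ell(x;\beta),\qquad j_w=E\{\varphi(x;\beta^*)\psi(x;\beta^*)\}=-E\nabla\varphi(x;\beta^*),$$
$$Z_w=P_n\varphi(\cdot;\widetilde\beta)-P_n\varphi(\cdot;\beta^*)+j_w^\top\Delta .$$
If $w$ lies in the oracle model, then $j_w=Jw$, and $Z_w=w^\top JR_n$ on $\mathcal E$.

**Proposition 1.** *Uniformly in such $w$,*
$$Z_w-EZ_w\prec\sqrt p/n,\qquad EZ_w=O(\varepsilon^4)+O_\prec(\sqrt p/n).$$

*Proof.* **Step 1: fluctuations.** By Taylor's formula,
$$Z_w-Z_w^\circ=n^{-1}\{\varphi(x;\widetilde\beta)-\varphi(x;\beta^*)\}+\{j_w+P_n^\circ\nabla\varphi(\cdot;\beta^\circ)\}^\top\delta+O(\bar\delta\|\delta\|).$$
The first term is at most $Cn^{-1}|w|_x(|\Delta^\circ|_x+L\|\delta\|)\prec\varepsilon/n$. In the second, the vector in braces is independent of $x$ and has norm $O_\prec(\varepsilon)$ by Lemma 2. Lemma 3 therefore gives $Z_w-Z_w^\circ\prec\varepsilon/n$.

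The same holds whichever observation is deleted. So each Doob martingale difference of $Z_w$ has $L^q$ norm at most $2\|Z_w-Z_w^\circ\|_{L^q}$. Burkholder's inequality yields $Z_w-EZ_w\prec\varepsilon/\sqrt n=\sqrt p/n$.

**Step 2: a modified score with exactly linear mean.** For $\beta=\beta^*+v\in\mathcal B$, Taylor's formula gives
$$E_x\varphi(x;\beta)=-j_w^\top v+v^\top U(\beta)v,\qquad E_x\psi(x;\beta)=-V(\beta)v,$$
where
$$U(\beta)=\int_0^1(1-t)E_x\nabla^2\varphi(x;\beta^*+tv)\,dt,\qquad V(\beta)=-\int_0^1E_x\nabla^2\ell(x;\beta^*+tv)\,dt .$$
By Lemma 1, these symmetric matrices and their derivatives in unit directions are bounded in spectral norm. Since $V(\beta^*)=J$, the inverse of $V$ is bounded for small $\rho$. Define
$$g(\beta)=V(\beta)^{-1}U(\beta)(\beta-\beta^*),\qquad F(x;\beta)=\varphi(x;\beta)+g(\beta)^\top\psi(x;\beta).$$
Then $g$ has bounded derivatives, and $E_xF(x;\beta)=-j_w^\top(\beta-\beta^*)$. The likelihood equations give $P_nF(\cdot;\widetilde\beta)=P_n\varphi(\cdot;\widetilde\beta)$. Using exchangeability and the independence of $\beta^\circ$ and $x$,
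$$EZ_w=E\{F(x;\widetilde\beta)-F(x;\beta^\circ)\}+j_w^\top E\delta .\tag{9}$$
The last term is $O_\prec(1/n)$ by Lemma 3(c).

**Step 3: reduction to a trace.** Let $Y=1+|w+g(\beta^\circ)|_x+L\|\delta\|$, which is $O_*(1)$. On the segment from $\beta^\circ$ to $\widetilde\beta$, Lemma 1(a) gives
$$\|\nabla F\|\le CYL,\qquad|\nabla^2F[\delta,\delta]|\le CYL^2\|\delta\|^2 .$$
It also gives $\|\psi(x;\widetilde\beta)-\psi(x;\beta^\circ)\|\le CL^2\|\delta\|$. Expand (9), insert (7), and replace $\psi(x;\widetilde\beta)$ by $\psi(x;\beta^\circ)$. The total error is at most $CY(L^4/n^2+L\|R\|)$. With $W(\beta)=E_x\{\psi(x;\beta)\nabla F(x;\beta)^\top\}$, we obtain
$$EZ_w=n^{-1}E\,\mathrm{tr}\{H^{-1}W(\beta^\circ)\}+O(\varepsilon^4)+O_\prec(\sqrt p/n).\tag{10}$$

By Lemma 1, $W$ and its first two derivatives in unit directions are bounded in spectral norm. So (10) is $O(\varepsilon^2)+O_\prec(\sqrt p/n)$. Applying this to all oracle directions $w$ shows that
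$$\|E\Delta\|+\|E\Delta^\circ\|=O(\varepsilon^2)+O_\prec(\sqrt p/n).$$
Let $\dot W$ be the derivative of $W$ at $\beta^*$. The nuclear norm bound of Lemma 3(a) gives
$$\mathrm{tr}\{H^{-1}W(\beta^\circ)\}=\mathrm{tr}\{H^{-1}W(\beta^*)\}+\mathrm{tr}\{J^{-1}\dot W[\Delta^\circ]\}+O_*(p\varepsilon^2).$$
The middle term is linear in $\Delta^\circ$, so its mean is $O(p\|E\Delta^\circ\|)$. The last two terms are thus absorbed by the errors in (10).

**Step 4: cancellation.** We have $g(\beta^*)=0$ and $\nabla g(\beta^*)=\frac12J^{-1}E\nabla^2\varphi$. Hence
$$W(\beta^*)=E(\psi\nabla\varphi^\top)+\tfrac12E\nabla^2\varphi .$$
Differentiating $\int\varphi f\,dx=0$ twice in $\beta$ gives
$$E\nabla^2\varphi+E(\psi\nabla\varphi^\top+\nabla\varphi\,\psi^\top)+E(\varphi\nabla^2f/f)=0 .$$
The symmetric part of $W(\beta^*)$ is therefore $-\frac12E(\varphi\nabla^2f/f)$. Since $H^{-1}$ is symmetric and $\|H^{-1}\|_F\le C\sqrt p$, Lemma 1(c) gives
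$$|\mathrm{tr}\{H^{-1}W(\beta^*)\}|\le C\sqrt{p\log p}.$$
Substituting into (10) completes the proof. ∎

**Proof of Theorem 1.** Existence, concavity and the Euclidean rate were established in Section B. For a unit vector $v$, take $w=J^{-1}v$, so that $v^\top R_n=Z_w$ on $\mathcal E$. Part 1 follows from Proposition 1, because $(\log n)^C\sqrt p/n=o(n^{-1/2})$. Part 3 follows from part 1 and Lyapunov's central limit theorem.

For a coordinate $e$ fixed at zero, take $w=e-J^{-1}j_e$. Then $j_w=0$ and
$$\partial_e\ell_n(\widetilde\beta)=P_n\varphi(\cdot;\beta^*)+Z_w .$$
The first term, like each coordinate of $J^{-1}\nabla\ell_n(\beta^*)$, is an average of centered subexponential variables. By Bernstein's inequality, all $O(p^2)$ such averages are at most $C\sqrt{\log p/n}$ in absolute value with probability tending to 1. Proposition 1 now gives part 2. ∎

**Proof of Theorem 2.** Partition $\{1,\ldots,K\}$ into $K_0$ nonempty classes. Give the components in class $l$ the parameters $(\widetilde\mu_l,\widetilde\Theta_l)$ and positive weights summing to $\widetilde\pi_l$. By Theorem 1, with probability tending to 1 this point has three properties:

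- All penalized entries on the true supports exceed $a\max(\lambda_1,\lambda_2)$ in absolute value.
- Distances between classes exceed $a\lambda_3$.
- The likelihood derivative in any off-support entry of any component is less than $\min(\lambda_1,\lambda_2)/2$ in absolute value. It equals the corresponding oracle derivative times $\pi_k/\widetilde\pi_l$.

The penalties on the true supports and between classes are therefore locally constant. Starting from any sufficiently close point, make two moves.

First, shrink all off-support entries to zero. By (2) and continuity, the reduction in the sparsity penalties is at least the loss of likelihood. Distances within classes do not increase.

Second, replace the components in each class by their weighted average. Let $\omega$ be the largest within-class distance before this move. The first-order changes in the mixture density cancel, so the likelihood changes by $O(\omega^2)$ for the given data. The fusion penalty falls by at least $\lambda_3\omega/2$ when $\omega$ is small.

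Neither move decreases (1). The resulting point has the same penalty as the proposed maximizer, and its likelihood is $\ell_n(\beta)\le\ell_n(\widetilde\beta)$ for some $\beta\in\mathcal B$. ∎

### D | Proof of Theorem 3

**Coordinates.** Let $y=(X_1,X_2)$. Let $\alpha\in\mathbb R^9$ collect the weight and the means and diagonal precisions of $y$. The remaining variables have $p-1$ free precision entries per subgroup, in blocks of size at most three.

After a blockwise affine change of parameters, their densities in the two subgroups, relative to the true density, are $\exp\{\eta_\pm^\top T-\Lambda(\eta_\pm)\}$. The statistic $T$ is centered, has identity covariance, and is independent of $y$. It consists of independent blocks of quadratic Gaussian polynomials. Near zero,
$$\Lambda(\eta)=\tfrac12\|\eta\|^2+O(\|\eta\|_\infty\|\eta\|^2),\qquad\|\nabla\Lambda(\eta)-\eta\|\le C\|\eta\|_\infty\|\eta\| .\tag{11}$$
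Write $\eta_\pm=\eta\pm\xi$. The change to $(\alpha,\eta,\xi)$ is affine, with bounded linear part and bounded inverse, so (7) also holds in these coordinates.

At the truth, the scores for $\eta$ and $\xi$ are $T$ and $mT$. Since $ET=0$ and $Em=0$,
$$J=\mathrm{diag}(J_\alpha,\ I,\ \iota I).$$
The fixed matrix $J_\alpha$ is positive definite. Indeed, a null direction would give polynomials $Q_\pm$ with $Q_+(y)e^h+Q_-(y)e^{-h}\equiv0$. This forces $Q_\pm=0$, and then the direction is zero. Conditions 1–3 follow.

**Test directions.** Put $h_\perp=\mu(X_1-X_2)$, which is independent of $h$. Let $S_1,S_2,S_3$ be the centered versions of $hm$, $h^2$ and $h_\perp^2$. For fixed $c_2,c_3$, consider the path with equal weights on which the two densities of $y$ are proportional to
$$\exp\{\pm(1+t)h-\|y\|^2/2+t(c_2h^2+c_3h_\perp^2)\}.$$
Let $w=w(c_2,c_3)$ be its tangent at $t=0$. It lies in the model extended by the edge $(1,2)$ in both subgroups, and in the oracle model if $c_2=c_3$. Its score is $S_1+c_2S_2+c_3S_3$. Only the $\alpha$ coordinates of $j_w$ can be nonzero.

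**Proposition 2.** *If $\liminf p/n^{3/4}>0$, then $EZ_w=-\Gamma\varepsilon^4+O_\prec(\varepsilon^5)$ for every fixed $c_2,c_3$.*

*Proof.* Here $n^{-1/2}=O(\varepsilon^4)$ and $\sqrt p/n=O(\varepsilon^5)$. Proposition 1 and Lemma 3 give
$$\|\Delta\|_\infty+\|\Delta^\circ\|_\infty\prec\varepsilon^4,\qquad\|\delta\|\prec\varepsilon^5 .$$
We write $\doteq$ for equality up to $O_\prec(\varepsilon^5)$, in Euclidean norm for vectors. Put $\sigma=\varepsilon^2/\iota$.

**Step 1: the fitted log odds.** Let $z$ be half the posterior log odds of $x$ under $\widetilde\beta$. Let $h_\alpha(y)$ be half the log odds based on $y$ alone, and put $\omega=h_{\alpha^\circ}(y)-h\prec\varepsilon^4$. By (11),
$$z\doteq h+\omega+\widetilde\xi^\top(T-\widetilde\eta).\tag{12}$$
The scores at $\widetilde\beta$ satisfy
$$\psi_\eta\doteq T-\widetilde\eta-\widetilde\xi\tanh z,\qquad\psi_\xi\doteq(T-\widetilde\eta)\tanh z-\widetilde\xi .\tag{13}$$
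In particular, $\psi(x;\widetilde\beta)$ differs from $(0,T,T\tanh z)$ by a vector of norm $O_\prec(1)$.

If $Q$ is independent of $x$ and has bounded norm, then $T^\top QT-\mathrm{tr}\,Q\prec\sqrt p$. This follows from hypercontractivity, since independence of the blocks bounds the conditional variance by $C\|Q\|_F^2$. Thus (7) gives
$$(\widetilde\xi-\xi^\circ)^\top T\doteq\chi\tanh z+\chi_1,\qquad\chi=n^{-1}\mathrm{tr}(H^{-1})_{\xi\xi},\quad\chi_1=n^{-1}\mathrm{tr}(H^{-1})_{\xi\eta}.$$
Since $\|H-J\|\prec\varepsilon$, both $\chi-\sigma$ and $\chi_1$ are $O_\prec(\varepsilon^3)$.

By Lemma 2, $\xi^\circ=\iota^{-1}P_n^\circ(mT)$ and $\eta^\circ=P_n^\circ T$ up to errors of norm $O_\prec(\varepsilon^2)$. Given the observed values of $y$, these two averages are jointly independent across blocks. Therefore $\|P_n^\circ(mT)\|^2$ and $P_n^\circ(mT)^\top P_n^\circ T$ lie within $O_\prec(\sqrt p/n)$ of their conditional means. Those means are $(p-1)P_n^\circ(m^2)/n$ and $(p-1)P_n^\circ(m)/n$. It follows that
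$$\|\xi^\circ\|^2-\sigma\prec\varepsilon^3,\qquad\xi^{\circ\top}\eta^\circ\prec\varepsilon^3 .$$
Put $u=\xi^{\circ\top}T\prec\varepsilon$ and $\zeta=\chi_1-\xi^{\circ\top}\eta^\circ\prec\varepsilon^3$. Then (12) becomes
$$z\doteq h+u+\zeta+\omega+\chi\tanh z .\tag{14}$$
Here $\chi$ and $\zeta$ do not depend on $x$, and $\omega$ depends on $x$ only through $y$.

**Step 2: an expansion.** Let $\Phi(y,z)$ be smooth in $z$, with derivatives of polynomial growth in $(y,z)$. Primes denote derivatives in $z$, and $m$ is treated as the function $\tanh$ when differentiated. With $z_0=h+u+\zeta+\omega$, iterating (14) gives $z\doteq z_0+\chi m(z_0)+\chi^2(mm')(z_0)$. Hence
$$\Phi(y,z)\doteq\big\{\Phi+\chi m\Phi'+\tfrac12\chi^2(m^2\Phi')'\big\}(y,z_0).$$
Expand around $h$ and integrate over $T$. Independence of the blocks and $\|\xi^\circ\|_\infty\prec\varepsilon^4$ give
$$E_xu=0,\qquad E_xu^2=\|\xi^\circ\|^2,\qquad E_xu^3\doteq0,\qquad E_xu^4\doteq3\sigma^2 .$$
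We obtain
$$E_x\Phi(y,z)\doteq E_x\big\{\Phi+(\zeta+\omega)\Phi'+\tfrac12\|\xi^\circ\|^2\Phi''+\chi m\Phi'+\sigma^2\mathcal D\Phi\big\},\tag{15}$$
where the right side is evaluated at $z=h$ and
$$\mathcal D\Phi=\tfrac18\Phi''''+\tfrac12(m\Phi')''+\tfrac12(m^2\Phi')' .$$
We will use $m''=-2mm'$ and $m'''=-2m'^2+4m^2m'$.

**Step 3: the likelihood equation for $\xi$.** Since $\widetilde\xi^\top P_n\psi_\xi=0$, exchangeability, (12) and (13) give
$$E\{(z-h)\tanh z\}-E(\omega m)\doteq E\|\xi^\circ\|^2 .$$
Apply (15) with $\Phi=(z-h)\tanh z$. At $z=h$, $\Phi$ vanishes and its first four derivatives are $m$, $2m'$, $3m''$ and $4m'''$. Thus
$$\mathcal D\Phi=\tfrac12m'''+2mm''+2m'^2+2m^2m'=m'^2 .$$
The terms in $\omega$ cancel. Since $Em=0$ and $Em'=1-\iota$, we are left with
$$\iota\,E(\|\xi^\circ\|^2-\chi)\doteq\sigma^2E(m'^2).\tag{16}$$

**Step 4: the score in direction $w$.** We can write
$$\varphi(x;\widetilde\beta)=\varphi_0(y;\widetilde\alpha)+\varphi_1(y;\widetilde\alpha)\tanh z,$$
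where $\varphi_0,\varphi_1$ are polynomials in $y$, smooth in $\alpha$, and $\varphi_1(y;\alpha^*)=h$. Replace $\widetilde\alpha$ by $\alpha^\circ$ and expand to first order in $\alpha^\circ-\alpha^*$. Then apply (15) with $\Phi=\varphi_0(y;\alpha^*)+h\tanh z$.

The leading term has mean zero, since it is a score. The terms linear in $\alpha^\circ-\alpha^*$, including the one from $\omega\Phi'$, sum to $-j_w^\top\Delta^\circ$. Up to $O_\prec(\varepsilon^5)$, this cancels $j_w^\top\Delta$ in $Z_w$. The term in $\zeta$ vanishes because $E(hm')=0$. Finally, $\frac12\Phi''=-hmm'$, $m\Phi'=hmm'$, and
$$\mathcal D\Phi=h\big(-\tfrac18m'''+\tfrac12m^2m'\big)'=h\big(\tfrac14m'^2\big)'=-hm\,m'^2 .$$
Therefore
$$EZ_w\doteq-E(\|\xi^\circ\|^2-\chi)\,E(hm\,m')-\sigma^2E(hm\,m'^2).$$
Substituting (16) and $\sigma^2=\varepsilon^4/\iota^2$ proves the proposition. ∎

**Proof of part 1.** Take $w=w(0,0)$ and $j=Jw$. The weight coordinate of $j$ is zero, since the weight score is odd in $h$ and $S_1$ is even. As $j^\top R_n=Z_w$ on $\mathcal E$, Propositions 1 and 2 give the claim. ∎

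**Proof of part 2.** We return to the original coordinates.

**Step 1: the absent edge has a large score.** Both $S_1$ and $S_2$ are strictly increasing in $|h|$, so their covariance is positive. We can therefore choose $c_2$, and then $c_3$, so that $S_1+c_2S_2+c_3S_3$ is uncorrelated with $S_1$ and with $S_2+S_3$.

This score and the law of $y$ are invariant under $y\mapsto-y$ and under exchange of $X_1$ and $X_2$. Averaging any $\alpha$-score over these symmetries gives a combination of $S_1$ and $S_2+S_3$. Hence $j_w=0$, and $\partial_w\ell_n(\widetilde\beta)=Z_w+O_P(n^{-1/2})$. Since $\nabla\ell_n(\widetilde\beta)=0$, Propositions 1 and 2 imply
$$(p/n)^2\le C\max_l\Big|\frac{\partial\ell_n}{\partial\theta_{l12}}(\widetilde\beta)\Big|+O_P(n^{-1/2}).\tag{17}$$
This argument applies when $p\ge n^{3/4}$. For smaller $p$, (17) is trivial.

**Step 2: the true edge has a small estimate.** Let $G$ be the linear map with $Ge_3=-e_3$ and $Ge_4=e_4-2\tau e_3$ that fixes the other coordinate vectors. Then $G^2=I$ and $G^\top\Theta_l^*G=\Theta_l^*$. So $x_i\mapsto Gx_i$ preserves both the law of the sample and the oracle model. By uniqueness of the stationary point in $\mathcal B$, it replaces $\widetilde\Theta_l$ by $G^\top\widetilde\Theta_lG$ with probability tending to 1.

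This reverses the sign of $\widetilde\theta_{l34}-\tau\widetilde\theta_{l33}$. By Proposition 1, that variable is within $O_P(n^{-1/2})$ of a deterministic number. The symmetry forces this number to be $O(n^{-1/2})$. Let $\mathcal W$ denote the two coordinates $\theta_{l34}$, $l=1,2$. We conclude that
$$\|\widetilde\beta_{\mathcal W}\|\le C\tau+O_P(n^{-1/2}).\tag{18}$$

**Step 3: retaining the true edge forces $\lambda_2$ to be small.** Work on $\mathcal E$. Suppose that a local maximizer of the excluded kind exists for some admissible tuning parameters. Merge its identical components to obtain an oracle parameter $\widehat\beta$.

The weight in $\widehat\beta$ maximizes $\ell_n$ with the other coordinates fixed, since $\ell_n$ is concave in the weight. The derivative at weight $1/2$ is at most $C\rho_1+o(1)$ in absolute value. By strong concavity on $\mathcal B$, $\widehat\beta$ is interior to $\mathcal B$ if $\rho_1$ is small.

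Now move all $K_l\ge1$ copies of component $l$ together. The fusion penalty and the penalties on the nonzero means are locally constant. So $\gamma=\nabla\ell_n(\widehat\beta)$ is supported on $\mathcal W$, with entries
$$2K_l\,\mathrm{pen}'(|\widehat\theta_{l34}|,\lambda_2)\,\mathrm{sign}(\widehat\theta_{l34}).$$
For every absent edge $(i,j)$, local maximality also gives
$$\Big|\frac{\partial\ell_n}{\partial\theta_{lij}}(\widehat\beta)\Big|\le2K\lambda_2 .\tag{19}$$

We have $\widetilde\beta-\widehat\beta=\bar H^{-1}\gamma$, where $\bar H$ is the average of $-\nabla^2\ell_n$ along the segment between the two points. Its eigenvalues are bounded above and away from zero. Since $\gamma^\top\widehat\beta\ge0$,
$$c\|\gamma\|^2\le\gamma^\top(\widetilde\beta-\widehat\beta)\le\|\gamma\|\|\widetilde\beta_{\mathcal W}\| .$$
Thus $\|\gamma\|$, $\|\widehat\beta-\widetilde\beta\|$ and $\|\widehat\beta_{\mathcal W}\|$ are all at most $C\|\widetilde\beta_{\mathcal W}\|$. By (2), $\lambda_2\le\|\gamma\|+\|\widehat\beta_{\mathcal W}\|/a$. Hence
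$$\lambda_2+\|\widehat\beta-\widetilde\beta\|\le C\|\widetilde\beta_{\mathcal W}\| .\tag{20}$$

**Step 4: contradiction.** The Hessian is bounded in every extended model, so (17)–(20) give
$$(p/n)^2\le C\tau+O_P(n^{-1/2}).$$
For $j\ge6$, the derivatives of $\ell_n$ at $\widehat\beta$ in the two entries $\theta_{l5j}$ sum exactly to $-P_n(X_5X_j)$. Given the observed values of $X_5$, these sums are independent $N(0,P_nX_5^2/n)$ variables. Their largest absolute value exceeds $\sqrt{\log p/n}$ with probability tending to 1. So (18)–(20) also give
$$\sqrt{\log p/n}\le C\tau+O_P(n^{-1/2}).$$

Together, $r_n\le C\tau+O_P(n^{-1/2})$. The random term depends on neither the tuning parameters nor the local maximizer. Since $\sqrt n\,r_n\to\infty$, this inequality fails with probability tending to 1 when $\tau\le r_n/(2C)$. ∎
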